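# On complete parametric representations of ε-efficiency sets

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies ε-efficient solutions defined by a closed convex co-radiant set $C$ of a Banach space, with $0\notin C$. We determine the sets $C$ for which every closed convex program has a complete parametric representation at positive precisions. The criterion is a strict complementarity condition, and $C$ need not have interior points. When it holds, one family of linear weights serves all these programs, with error constants whose product is arbitrarily close to one. When it fails, some closed convex program has no complete representation by real-valued functions, linear or not. We make the criterion explicit for classical ε-efficiency notions. For finite-dimensional programs with closed convex upper image, we also compute the best uniform error constant of linear representations.

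**Keywords** Vector optimization · ε-efficiency · Co-radiant set · Weighting method · Parametric representation

**Mathematics Subject Classification (2020)** 90C29 · 90C48 · 46B15

## 1 Introduction

Vector optimization problems are often solved by minimizing weighted sums of the objectives up to some error. Ideally, this procedure should produce only approximate solutions of the vector problem, and it should be able to produce all of them. A family of scalarizations with both properties, and with proportional errors, is called a complete parametric representation.

Gutiérrez et al. (2006a) unified the ε-efficiency notions of Kutateladze, Németh, Helbig and Tanaka by means of a co-radiant set $C\subset\mathbb R^p$. Their Theorem 5.8 gives a parametric representation for subconvexlike programs, but not a complete one: its necessary condition uses all unit weights of the polar cone, and its sufficient condition only a compact set of interior weights. Their Theorem 5.9 achieves completeness when $C=H+D$ and $H$ is a compact subset of the interior of the ordering cone $D$.

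Later work measures the scalar error by $\tau(l)=\inf_{c\in C}l(c)$ and characterizes *weak* and *proper* approximate solutions in general spaces (see Gutiérrez et al. 2012, 2018). The ε-efficient solutions lie between these two classes. For them a difficulty remains: separation may yield a weight with $\tau(l)=0$, and such a weight certifies no precision. Nonlinear conditions have been given by Gutiérrez et al. (2006b), Sayadi-bander et al. (2017) and García-Castaño and Melguizo-Padial (2025, 2026). To our knowledge, the sets $C$ that admit complete representations have not been determined, even in $\mathbb R^3$.

We determine them among the closed convex co-radiant subsets of a Banach space that omit the origin. The main result, Theorem 5.4, concerns positive precisions and closed convex programs, which include those whose image or upper image is closed and convex. It establishes the following alternative.

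- If $C$ satisfies a strict complementarity condition, the weights with $\tau(l)=1$ give a complete representation of every such program, with arbitrarily small relative loss of precision.
- Otherwise, some such program has no complete representation by any family of real-valued functions, even a family chosen for that program.

For Helbig's notion with a strictly positive functional, the first case occurs exactly when the associated base of the cone is weakly compact. For the Pareto cone with at least three objectives, it occurs for just two notions up to constant factors in ε: Tanaka's, and Kutateladze's with an interior direction.

The necessary condition can be read as a duality statement for gauges, a theory developed under constraint qualifications by Freund (1987) and Friedlander et al. (2014); see also Zaffaroni (2008) on reverse polars of co-radiant sets. Asking for a condition on one convex set that guarantees separation from a whole class of sets follows Gale and Klee (1959), Klee (1968) and Ernst et al. (2005). Here the other sets contain the origin and the hyperplane must avoid it.

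Section 2 fixes the notation. Section 3 introduces the complementarity condition, and Sect. 4 evaluates it for the classical notions. In Sect. 5 we prove the main theorem, settle the cases of nonclosed programs and of zero precision, and compute the best constant for closed upper images in $\mathbb R^p$. Section 6 contains the conclusions.

## 2 Preliminaries

Let $Y$ be a real Banach space with dual $Y^*$ and closed unit ball $B$. A set is solid if it has interior points. We write $\sigma_A(l)=\sup_{a\in A}l(a)$, and $K^+$ denotes the positive polar of a cone $K$. A base of $K$ is a set $\{y\in K:g(y)=1\}$, where $g\in Y^*$ is strictly positive on $K\setminus\{0\}$.

Throughout, $C\subset Y$ is a nonempty closed convex set with $0\notin C$ that is co-radiant, i.e., $tC\subset C$ for $t\ge1$. We put

$$C(\varepsilon)=\varepsilon C\quad(\varepsilon>0),\qquad C(0)=\bigcup_{\varepsilon>0}\varepsilon C,\qquad K=\operatorname{cl}C(0),$$

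$$\tau(l)=\inf_{c\in C}l(c),\qquad \mathcal W=\{l\in Y^*:\tau(l)=1\}.$$

Given a nonempty set $S$ and $f:S\to Y$, we consider the program

$$\operatorname{Min}\{f(x):x\in S\}.\tag{P}$$

If $S\subset Y$ and $f$ is the identity, we call (P) the program defined by $S$. For $\varepsilon,\delta\ge0$ and $\varphi:Y\to\mathbb R$, let

$$\mathrm{AE}(\varepsilon)=\{x\in S:(f(x)-C(\varepsilon))\cap f(S)=\emptyset\},$$

$$\mathrm{AMin}(\varphi,\delta)=\{x\in S:\varphi(f(x))-\delta\le\varphi(f(x'))\ \ \forall x'\in S\}.$$

The ε-efficiency sets $\mathrm{AE}(\varepsilon)$ increase with ε.

**Definition 2.1** *Program* (P) *is convex if* $\operatorname{cl}(f(S)+K)$ *is convex. It is closed convex if* $f(S)\subset Z\subset f(S)+K$ *for some closed convex set* $Z$. *The set* $f(S)+K$ *is its upper image.*

Subconvexlike programs, for which $K$ is solid and $f(S)+\operatorname{int}K$ is convex, are convex in this sense.

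**Definition 2.2** *A family* $\Phi$ *of functions* $Y\to\mathbb R$ *gives a complete parametric representation of* (P), *with constants* $c_s,c_n>0$, *if for all* $\delta,\varepsilon>0$

$$\bigcup_{\varphi\in\Phi}\mathrm{AMin}(\varphi,\delta)\subset\mathrm{AE}(c_s\delta),\qquad \mathrm{AE}(\varepsilon)\subset\bigcup_{\varphi\in\Phi}\mathrm{AMin}(\varphi,c_n\varepsilon).\tag{2.1}$$

*The representation includes zero precision if* (2.1) *also holds for* $\delta=\varepsilon=0$.

Definition 5.7 of Gutiérrez et al. (2006a) is the version that includes zero precision. We treat both versions.

Two co-radiant sets $C_1,C_2$ are *comparable* if $\alpha C_1\subset C_2\subset\beta C_1$ for some $\alpha,\beta>0$. Replacing $C$ by a comparable set, even a nonclosed or nonconvex one, changes only the constants in (2.1).

**Lemma 2.3**

(i) $C+K\subset C$. *Moreover,* $\tau\ge0$ *on* $K^+$ *and* $\tau=-\infty$ *outside* $K^+$.

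(ii) *If* $K$ *is solid, every weak\* cluster point of a sequence of unit functionals in* $K^+$ *is nonzero.*

(iii) *If* $y\in K\setminus\operatorname{int}K$, *there are unit functionals* $l_j\in K^+$ *with* $l_j(y)\to0$.

(iv) *A weakly null sequence* $(u_n)$ *and a weak\* null sequence* $(l_j)$ *have subsequences which, after renumbering, satisfy* $|l_j(u_n)|\le2^{-j-n}$ *for all* $j,n\ge1$.

*Proof* Part (i). For $c,d\in C$ and $t>0$, the point $c+td$ is $1+t$ times a convex combination of $c$ and $d$, so it lies in $C$. Since $C$ is closed, $C+K\subset C$. The claim on $\tau$ follows from $C\subset K$ and co-radiance.

Part (ii). If $e+\rho B\subset K$, then $l(e)\ge\rho$ for every unit $l\in K^+$.

Part (iii). Take $y_j\notin K$ with $y_j\to y$, and unit $l_j\in K^+$ with $l_j(y_j)<0$. Then $0\le l_j(y)\le\|y-y_j\|$.

Part (iv). At stage $k$, first select the $k$th functional so that the bound holds on the $k-1$ vectors already selected. Then select the $k$th vector so that it holds for the $k$ functionals selected. □

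We shall use two classical theorems. By the theorem of James (1964), a bounded closed convex subset of $Y$ is weakly compact if every element of $Y^*$ attains its infimum on it. By the Kadec–Pełczyński and Eberlein–Šmulian theorems, a sequence with $\|v_n\|\to1$ has a basic subsequence if it is weakly null or has no weakly convergent subsequence (see Albiac and Kalton 2006, Sects. 1.5 and 1.6).

## 3 Nondegenerate co-radiant sets

**Definition 3.1** *Sequences of unit vectors* $(u_n)\subset K$ *and unit functionals* $(l_j)\subset K^+$ *form a degenerate pair if*

(D1) $l_j(u_n)\to0$ *as* $\min\{j,n\}\to\infty$;

(D2) *no weak cluster point of* $(u_n)$ *belongs to* $C(0)$;

(D3) $\tau(l)=0$ *for every weak\* cluster point* $l$ *of* $(l_j)$.

*The set* $C$ *is degenerate if such a pair exists, and nondegenerate otherwise.*

Subsequences of a degenerate pair again form a degenerate pair. Nondegeneracy is a sequential form of the strict complementarity condition

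$$r\in K\setminus\{0\},\quad l\in K^+\setminus\{0\},\quad l(r)=0\quad\Longrightarrow\quad r\in C(0)\ \text{ or }\ \tau(l)>0.\tag{SC}$$

We also need the interiority condition

$$K\text{ is solid and }\tau(l)>0\quad\forall l\in K^+\setminus\{0\}.\tag{I}$$

In reflexive spaces, the next result removes all sequences from the definition.

**Proposition 3.2**

(i) *Nondegeneracy implies* (SC). *The converse holds if* $\dim Y<\infty$.

(ii) *Condition* (I) *implies nondegeneracy.*

(iii) *Let* $K$ *have a weakly compact base. Then* $C$ *is nondegenerate if and only if either* $C(0)=K\setminus\{0\}$, *or* $K$ *is solid and* (SC) *holds.*

(iv) *If* $Y$ *is reflexive and* $C$ *is nondegenerate, then* (I) *holds or* $K$ *has a weakly compact base.*

*Proof* Part (i). Use constant sequences for the first assertion and compactness of the unit spheres for the second.

Part (ii). By Lemma 2.3(ii), no sequence satisfies (D3).

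Part (iii). Every sequence of unit vectors of $K$ has a nonzero weak cluster point $r$. Hence (D2) is impossible if $C(0)=K\setminus\{0\}$. If $K$ is solid, $(l_j)$ has a nonzero weak\* cluster point $l$, and (D1) gives $l(r)=0$. Then (SC) contradicts (D2) or (D3).

Conversely, let $C$ be nondegenerate, so that (SC) holds. Suppose that $K$ is not solid and that $r\in K\setminus C(0)$ is a unit vector. Fix $c\in C$ and apply Lemma 2.3(iii) to $r+c$. We obtain $l_j(r)\to0$ and $l_j(c)\to0$. Thus $(l_j)$ and the constant sequence $r$ form a degenerate pair, a contradiction.

Part (iv). Suppose that (I) fails. Then some sequence of unit functionals $(l_j)\subset K^+$ satisfies (D3): take a constant sequence if $K$ is solid, and otherwise apply Lemma 2.3(iii) to a point of $C$. We may assume that it converges weakly to some $l$.

The cone $K$ is pointed. Indeed, a unit vector of $K\cap(-K)$ would be annihilated by every $l_j$, and it would lie outside $C(0)$ by Lemma 2.3(i). This would give a degenerate pair.

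Let $U$ be the weak closure of the set of unit vectors of $K$. If $0\in U$, weak compactness and the Eberlein–Šmulian theorem provide a weakly null sequence of unit vectors $u_n\in K$. Lemma 2.3(iv), applied to $(u_n)$ and $(l_j-l)$, then yields a degenerate pair. So $0\notin U$.

The origin is an extreme point of $K$, so Milman's converse of the Krein–Milman theorem gives $0\notin\operatorname{cl}\operatorname{conv}U$. By separation, some $g\in Y^*$ satisfies $g(y)\ge\|y\|$ on $K$. The base defined by $g$ is bounded, closed and convex, hence weakly compact. □

## 4 Relations with the classical ε-efficiency concepts

In this section $D\ne\{0\}$ is a closed pointed convex cone in $Y$.

### 4.1 The concepts of Kutateladze, Németh and Tanaka

Németh's notion corresponds to $C=H+D$. We take $H\subset D\setminus\{0\}$ nonempty and compact, with $H+D$ convex. Kutateladze's notion is the case $H=\{q\}$. Here $K=D$ and $\tau(l)=\min_H l$ on $D^+$, so (I) is equivalent to $H\subset\operatorname{int}D$.

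Nondegeneracy is weaker. For example, let $D=\{y\in\mathbb R^3:y_3\ge(y_1^2+y_2^2)^{1/2}\}$ and $q=(1,0,1)$. The nonzero $l\in D^+$ with $\tau(l)=0$ are the positive multiples of $(-1,0,1)$. They vanish on $D$ only along the ray through $q$, so (SC) holds.

For the Pareto cone, consider the sets of Kutateladze and Tanaka

$$C_{\rm Ku}=(1,\dots,1)+\mathbb R^p_+,\qquad C_{\rm Ta}=\{y\in\mathbb R^p_+:y_1+\dots+y_p\ge1\}.$$

**Proposition 4.1** *Let* $Y=\mathbb R^p$, $p\ge3$ *and* $K=\mathbb R^p_+$. *Then* $C$ *is nondegenerate if and only if it is comparable with* $C_{\rm Ku}$ *or with* $C_{\rm Ta}$.

*Proof* In the first case (I) holds, and in the second $C(0)=K\setminus\{0\}$. Both imply (SC).

Conversely, assume (SC). With $e_i$ the canonical vectors, let

$$I=\{i:e_i\notin C(0)\},\qquad J=\{j:\tau(e_j)=0\}.$$

If both sets are nonempty, (SC) forces $I=J=\{i\}$ for some $i$. Choose $j,k$ so that $i,j,k$ are distinct. Then $e_k\in C(0)$, which gives $\tau(e_j)=0$, a contradiction.

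If $J=\emptyset$, then $C\subset\beta C_{\rm Ku}$ with $\beta=\min_j\tau(e_j)>0$. Also, for $c\in C$ and large $\alpha$, we have $\alpha C_{\rm Ku}\subset c+K\subset C$.

If $I=\emptyset$, there is $\alpha>0$ with $\alpha e_i\in C$ for all $i$, so $\alpha C_{\rm Ta}\subset C$. Since $C\subset K$ has positive distance from the origin, $C\subset\beta C_{\rm Ta}$ for some $\beta>0$. □

### 4.2 The concept of Helbig

Let $h\in Y^*$ be strictly positive on $D\setminus\{0\}$, and put

$$C_h=\{y\in D:h(y)\ge1\},\qquad\Theta_h=\{y\in D:h(y)=1\}.$$

Helbig's set, defined by $h(y)>1$, is comparable with $C_h$. So is Tanaka's set $\{y\in D:\|y\|\ge1\}$ when $\Theta_h$ is bounded. For $C=C_h$ we have $K=D$, $C(0)=D\setminus\{0\}$, and $\tau(l)=\inf_{\Theta_h}l$ on $D^+$.

**Proposition 4.2** *The set* $C_h$ *is nondegenerate if and only if* $\Theta_h$ *is weakly compact.*

*Proof* Sufficiency follows from Proposition 3.2(iii). Assume that $C_h$ is nondegenerate. If $D^+\subset\mathbb Rh$, then $D$ is a pointed half-space, so $\dim Y=1$ and there is nothing to prove. We exclude this case.

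We claim that every strictly positive $g\notin\mathbb Rh$ has positive infimum on the unit vectors of $D$. Suppose instead that $g(u_n)\to0$ for unit vectors $u_n\in D$. The functional $l=g-\tau(g)h$ is nonzero, satisfies $0\le l\le g$ on $D$, and has $\tau(l)=0$. The only possible weak cluster point of $(u_n)$ is $0$. Hence $(u_n)$ and the constant sequence $l/\|l\|$ form a degenerate pair, which proves the claim.

Adding $h$ to an element of $D^+\setminus\mathbb Rh$, we obtain a strictly positive $g_0\notin\mathbb Rh$. By the claim, $\Theta=\{y\in D:g_0(y)=1\}$ is bounded. Choose $y_0$ with $g_0(y_0)=0$ and $h(y_0)=1$, and let $\pi(y)=y-h(y)y_0$.

Given $\psi\in Y^*$, put
$$m=\inf_\Theta\psi\circ\pi,\qquad g=\psi\circ\pi-mg_0.$$
Then $g\in D^+$, $\inf_\Theta g=0$ and $g(y_0)=0$. If $g\in\mathbb Rh$, then $g=0$. Otherwise the claim shows that $g$ is not strictly positive. In both cases $g$ vanishes somewhere on $\Theta$, so $\psi$ attains its infimum on $\operatorname{cl}\pi(\Theta)$.

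By James's theorem, $\operatorname{cl}\pi(\Theta)$ is weakly compact. The closed convex set $\Theta$ lies in the sum of this set and a segment, so it is weakly compact too. Thus $\beta=\min_\Theta h>0$, and the closed convex set $\Theta_h\subset[0,1/\beta]\Theta$ is weakly compact. □

## 5 Linear scalarization and complete parametric representation

### 5.1 Necessary conditions

**Theorem 5.1** *Let* $C$ *be nondegenerate and let* (P) *be closed convex. Then*

$$\mathrm{AE}(\varepsilon)\subset\bigcup_{l\in\mathcal W}\mathrm{AMin}(l,\varepsilon),\qquad\forall\varepsilon>0.$$

*Proof* Let $x_0\in\mathrm{AE}(\varepsilon)$, take $Z$ as in Definition 2.1, and put $A=\varepsilon^{-1}(f(x_0)-Z)$. This closed convex set contains $0$, and it misses $C$ by Lemma 2.3(i). It suffices to find $l\in Y^*$ with

$$\tau(l)>0,\qquad\sigma_A(l)\le\tau(l),\tag{5.1}$$

because then $x_0\in\mathrm{AMin}(l/\tau(l),\varepsilon)$.

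*Case 1: the distance between $A$ and $C$ is positive.* Strong separation gives $l$ with $0\le\sigma_A(l)<\tau(l)$.

*Case 2: there are $R,\rho>0$ with $\sigma_{A\cap RB}(l)\ge\rho\|l\|$ for all $l\in K^+$.* Comparing support functions, we obtain $\rho B\subset\operatorname{cl}((A\cap RB)-K)$.

We use the series argument of the open mapping theorem. Given $y_0\in\rho B$, choose recursively $a_i\in A\cap RB$ and $k_i\in K$ so that
$$y_i:=2(y_{i-1}-a_i+k_i)\in\rho B.$$
Then $y_0/2=\sum_{i\ge1}2^{-i}(a_i-k_i)$. The series $\sum2^{-i}a_i$ converges to a point of $A$, and therefore $\sum2^{-i}k_i$ converges to a point of $K$. Thus $(\rho/2)B\subset A-K$.

It follows that the convex set $A-C$ is solid. As it omits $0$, there is $l\ne0$ with $\sigma_A(l)\le\tau(l)$. Then $l\in K^+$ and $\tau(l)\ge\sigma_A(l)\ge\rho\|l\|>0$.

*Case 3: neither of the previous cases holds.* There are unit functionals $l_j\in K^+$ with $\sigma_{A\cap jB}(l_j)<1/j$. Each weak\* cluster point $l$ of this sequence lies in $K^+$ and has $\sigma_A(l)=0$. If one of them has $\tau(l)>0$, then (5.1) holds. We suppose instead that (D3) holds and derive a contradiction.

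Let $\gamma=\inf_{c\in C}\|c\|>0$. Choose $a_n\in A$ and $c_n\in C$ with
$$1\ge\delta_n:=\|a_n-c_n\|\to0,\qquad\|c_n\|\to s\in[\gamma,\infty],$$
and put $u_n=c_n/\|c_n\|$. The point $\gamma a_n/\|c_n\|$ belongs to $A$ and lies within $\delta_n$ of $\gamma u_n$. Hence

$$0\le\gamma\,l_j(u_n)\le1/j+\delta_n,\qquad\forall j\ge\gamma+1,\ \forall n.$$

So (D1) holds. By nondegeneracy, $(u_n)$ has a weak cluster point $r\in C(0)$.

Both $A$ and $C$ are weakly closed. If $s<\infty$, then $sr$ is a weak cluster point of $(a_n)$ and of $(c_n)$, so $sr\in A\cap C$. If $s=\infty$, choose $t>0$ with $tr\in C$. The points $ta_n/\|c_n\|$ eventually lie in $A$ and cluster weakly at $tr$, so $tr\in A\cap C$. Both conclusions contradict $A\cap C=\emptyset$. □

### 5.2 Sufficient conditions and an obstruction

The following standard sufficient condition holds for every program.

**Lemma 5.2** *If* $l\in\mathcal W$ *and* $0\le\delta<\varepsilon$, *then* $\mathrm{AMin}(l,\delta)\subset\mathrm{AE}(\varepsilon)$. *Moreover,* $\mathrm{AMin}(l,0)\subset\mathrm{AE}(0)$.

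*Proof* We have $l\ge\varepsilon$ on $C(\varepsilon)$ for $\varepsilon>0$, and $l>0$ on $C(0)$. □

For degenerate sets, we construct a program that has an exact solution together with a feasible point that is not ε-efficient for any ε.

**Theorem 5.3** *Let* $C$ *be degenerate. There are a closed convex set* $S\subset Y$ *and a point* $z\in S$ *such that, in the program defined by* $S$,

$$0\in\mathrm{AE}(0),\qquad z\notin\mathrm{AE}(\varepsilon)\quad\forall\varepsilon\ge0.\tag{5.2}$$

*Proof* We take $S=-A$, where $A$ is a closed convex set satisfying

$$0,-z\in A,\qquad A\cap C(0)=\emptyset,\qquad A\cap(nC-z)\ne\emptyset\ \text{ for infinitely many }n\in\mathbb N.\tag{5.3}$$

If some $l\in K^+$ is positive on $C$ and has $\tau(l)=0$, then $A=\{y:l(y)\le0\}$ and any $z$ with $l(z)=1$ satisfy (5.3). So we may assume that every $l\in K^+$ with $\tau(l)=0$ vanishes at a point of $C$.

*Step 1: normalization.* We may choose a degenerate pair $(u_n),(l_j)$ of one of the following types:

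(a) $u_n=r$ for all $n$, where $r\notin C(0)$;

(b) $(u_n)$ is weakly null;

(c) $(u_n)$ has no weakly convergent subsequence.

Indeed, if a subsequence converges weakly to $r\ne0$, then $r\in K\setminus C(0)$ and $l_j(r)\to0$ by (D1). We may then replace every $u_n$ by $r/\|r\|$.

In types (a) and (c) the sequence is not weakly null. After extraction, there is therefore $g\in Y^*$ with $g(u_n)\ge1$ for all $n$.

*Step 2: choice of $c$ and $z$.* We show that, after further extraction, there are $c\in C$ and $z\in Y$ such that

$$sc+\sum_n\mu_nu_n-\theta z\notin K\tag{5.4}$$

whenever $s,\mu_n\ge0$, the series converges, $\theta>0$ and $\sum_n4^{-n}\mu_n\le\theta$.

Suppose first that $(l_j)$ has a nonzero weak\* cluster point $l$. Then $\tau(l)=0$, and $l(u_n)\to0$ by (D1). Choose $c\in C$ with $l(c)=0$, a subsequence with $l(u_n)\le4^{-n}$, and $z$ with $l(z)=2$. The value of $l$ at the point in (5.4) is at most $\theta-2\theta<0$, as required.

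Otherwise $(l_j)$ is weak\* null. Together with (D1), this gives $\sup_nl_j(u_n)\to0$. In type (b), we also arrange that $l_j(u_n)\le2^{-j-n}$, by Lemma 2.3(iv). Fix any $c\in C$ and put

$$\eta_j=2^{-j}+l_j(c)+\sup_nl_j(u_n).$$

Then $0<\eta_j\to0$. Let $v=\sum_n\mu_nu_n$ be a convergent series with $\mu_n\ge0$. In types (a) and (c), we have $\sum_n\mu_n\le g(v)$, so $l_j(v)\le\eta_jg(v)$. In type (b), the sequence $(\mu_n)$ is bounded and $l_j(v)\le\eta_j\sup_n\mu_n$. In every type, therefore, $l_j(sc+v)/\eta_j$ is bounded in $j$.

Since $\|l_j/\eta_j\|\to\infty$, the uniform boundedness principle gives $z\in Y$ with $\sup_jl_j(z)/\eta_j=+\infty$, after a change of sign if necessary. For any $s$, $v$ and $\theta>0$ as above, some $l_j$ is negative at $sc+v-\theta z$. This proves (5.4).

*Step 3: construction for type* (a). Take a single nonzero coefficient $\mu_n=t$ in (5.4), with $n$ large. We obtain

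$$sc+tr-\theta z\notin K,\qquad\forall s,t\ge0,\ \forall\theta>0.\tag{5.5}$$

The vectors $c,r,z$ are linearly independent. Indeed, $r$ is not a positive multiple of $c$, since $r\notin C(0)$. It is not a negative multiple, since $0\notin C+K$. Finally, $z=\alpha c+\beta r$ would give $|\alpha|c+|\beta|r-z\in K$, contrary to (5.5). Hence

$$A=\{sc+tr-\theta z:\ s,t\ge0,\ 0\le\theta\le1,\ s^2\le t\theta\}$$

is closed and convex. Its points with $\theta>0$ lie outside $K$, and those with $\theta=0$ have the form $tr\notin C(0)$. It contains $0$, $-z$ and every point $nc+n^2r-z\in nC-z$. Thus (5.3) holds.

*Step 4: construction for types* (b) *and* (c). Put

$$a_n=nc+4^nu_n-z\in nC-z.$$

Since $\|4^{-n}a_n-u_n\|\to0$, the selection theorem recalled in Sect. 2 gives an infinite set $N$ such that $(a_n)_{n\in N}$ is a basic sequence. Let

$$A_0=\operatorname{cl}\operatorname{conv}\bigl(\{0\}\cup\{a_n:n\in N\}\bigr),\qquad A=A_0-[0,1]z.$$

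The set $A$ is closed and convex. It contains $0$, $-z$ and $a_n$ for $n\in N$.

The coefficient functionals of a basic sequence are continuous on its closed span. Hence each $a\in A$ has the form

$$a=\sum_{n\in N}\lambda_na_n-tz,\qquad\lambda_n\ge0,\quad\sum_{n\in N}\lambda_n\le1,\quad0\le t\le1.$$

Convergence of the series implies that $\mu_n=4^n\lambda_n$ is bounded, so $s=\sum_{n\in N}n\lambda_n$ is finite. Therefore

$$a=sc+\sum_{n\in N}\mu_nu_n-\theta z,\qquad\theta=t+\sum_{n\in N}4^{-n}\mu_n,$$

with a convergent series. If $\theta=0$, then $a=0$. If $\theta>0$, then $a\notin K$ by (5.4). So $A\cap K=\{0\}$, and (5.3) holds. □

### 5.3 Parametric representations

We can now prove the main result.

**Theorem 5.4** *Let* $C$ *be a nonempty closed convex co-radiant subset of a Banach space, with* $0\notin C$. *The following statements are equivalent.*

(i) $C$ *is nondegenerate.*

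(ii) *The family* $\mathcal W$ *gives a complete parametric representation of every closed convex program, with* $c_n=1$ *and any* $c_s>1$.

(iii) *Every program defined by a closed convex set has a complete parametric representation by some family of real-valued functions. The family and the constants may depend on the program.*

*In finite dimension, these statements are also equivalent to* (SC).

*Proof* Theorem 5.1 and Lemma 5.2 show that (i) implies (ii), and (ii) clearly implies (iii).

Suppose that $C$ is degenerate and that $\Phi$ gives a complete representation of the program in Theorem 5.3. Since $0\in\mathrm{AE}(1)$, some $\varphi\in\Phi$ satisfies $0\in\mathrm{AMin}(\varphi,c_n)$. Then $z\in\mathrm{AMin}(\varphi,\delta)$ for
$$\delta=c_n+|\varphi(z)-\varphi(0)|.$$
Hence $z\in\mathrm{AE}(c_s\delta)$, contrary to (5.2). So (iii) implies (i). The last assertion is Proposition 3.2(i). □

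The constants in (ii) are essentially optimal. Indeed, (2.1) gives $\mathrm{AE}(\varepsilon)\subset\mathrm{AE}(c_nc_s\varepsilon)$, which forces $c_nc_s\ge1$ for the program defined by a segment $[-c,0]$ with $c\in C$.

The negative part does not conflict with nonlinear characterizations in which a functional centered at $f(x_0)$ tests the single point $x_0$. Definition 2.2 requires a guarantee for *every* approximate minimizer of each function in the family.

Proposition 4.2 now gives the following result, in which the cone may have empty interior.

**Corollary 5.5** *Let* $D\ne\{0\}$ *be a closed convex cone, let* $h\in Y^*$ *be strictly positive on* $D\setminus\{0\}$, *and let* $C=C_h$. *Every closed convex program has a complete parametric representation if and only if* $\Theta_h$ *is weakly compact. In that case, the weights with* $\min_{\Theta_h}l=1$ *give one.*

The next theorem shows exactly when closedness can be dropped, and when zero precision can be included in linear representations. The implication (i)⇒(ii) is essentially the known scalarization of weak approximate solutions (see Gutiérrez et al. 2018). Our contribution is the converse implications.

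**Theorem 5.6** *The following statements are equivalent.*

(i) *Condition* (I) *holds.*

(ii) *The family* $\mathcal W$ *gives a complete parametric representation, including zero precision, of every convex program, with* $c_n=1$ *and any* $c_s>1$.

(iii) *Every program defined by a convex set has a complete parametric representation by some family of real-valued functions.*

(iv) *Every program defined by a closed convex set has a complete parametric representation, including zero precision, by some family of linear functionals.*

*Proof* Assume (I) and let $x_0\in\mathrm{AE}(\varepsilon)$ with $\varepsilon\ge0$. The convex set $A=f(x_0)-\operatorname{cl}(f(S)+K)$ misses the nonempty set $\operatorname{int}C(\varepsilon)$. Separation gives $l\ne0$ with $0\le\sigma_A(l)\le\inf_{C(\varepsilon)}l$. Thus $l\in K^+$, $\tau(l)>0$, and the infimum equals $\varepsilon\tau(l)$. With Lemma 5.2 this proves (ii), which implies (iii) and (iv).

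Now suppose that (I) fails. As the proof of Theorem 5.4 shows, a program satisfying (5.2) has no complete representation.

If $C\subset\operatorname{int}K$, there is $l\in K^+\setminus\{0\}$ with $\tau(l)=0$, and $l$ is positive on $C$. The half-space at the beginning of the proof of Theorem 5.3 then refutes both (iii) and (iv).

Otherwise take $c\in C\setminus\operatorname{int}K$ and unit functionals $l_j\in K^+$ with $l_j(c)\to0$. Uniform boundedness gives $z$ with $\sup_jl_j(z)/(2^{-j}+l_j(c))=+\infty$. Hence $sc-\theta z\notin K$ for all $s\in\mathbb R$ and $\theta>0$. The convex set

$$S_1=\{0\}\cup\{\theta z-sc:s\ge0,\ 0<\theta\le1\}$$

satisfies (5.2), so (iii) fails.

Finally, consider the compact convex set
$$S_2=\{\theta z-sc:s\in\mathbb R,\ s^2\le\theta\le1\},$$
for which $0\in\mathrm{AE}(0)$. A family as in (iv) contains a linear functional $l$ minimized over $S_2$ at $0$. Taking $\theta=s^2$ and letting $s\to0$ from both sides, we get $l(c)=0$ and $l(z)\ge0$. For $0<s\le1$, it follows that
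$$s^2z\in\mathrm{AMin}(l,s^2l(z))\subset\mathrm{AE}(c_ss^2l(z)).$$
However, $s^2z-sc\in S_2$, so $s^2z\notin\mathrm{AE}(s)$. This is a contradiction for small $s$. □

### 5.4 Closed upper images and convex Pareto programs

In this subsection $Y=\mathbb R^p$. Theorem 5.4 and Proposition 4.1 give the following classification.

**Corollary 5.7** *Let* $p\ge3$ *and* $K=\mathbb R^p_+$. *Every closed convex program has a complete parametric representation if and only if* $C$ *is comparable with* $C_{\rm Ku}$ *or with* $C_{\rm Ta}$.

A degenerate set may still admit a representation on the smaller class $\mathcal U$ of programs whose upper image is closed and convex. For $t>0$, consider the condition

$$t\operatorname{cl}(C+M)\subset C+M\quad\text{for every }M=\operatorname{cl}(K+L),\ L\text{ a linear subspace}.\tag{5.6}$$

Let $\kappa(C)$ be the infimum of the numbers $t$ satisfying (5.6), with $\inf\emptyset=\infty$. The choice $L=\{0\}$ shows that $\kappa(C)\ge1$.

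**Theorem 5.8** *Let* $Y=\mathbb R^p$.

(i) *Condition* (5.6) *holds if and only if, for every program in* $\mathcal U$ *and every* $\varepsilon>0$,

$$\mathrm{AE}(\varepsilon)\subset\bigcup_{l\in\mathcal W}\ \bigcup_{0\le\delta<t\varepsilon}\mathrm{AMin}(l,\delta).\tag{5.7}$$

*If* $K=\mathbb R^p_+$, *it suffices to check* (5.6) *for coordinate subspaces.*

(ii) *Consider the families of linear functionals and the constants that give a complete parametric representation of all programs in* $\mathcal U$ *simultaneously. The infimum of* $c_nc_s$ *over them is* $\kappa(C)$.

*Proof* Part (i). Assume (5.6) and let $x_0\in\mathrm{AE}(\varepsilon)$. The closed convex set $A=\varepsilon^{-1}(f(x_0)-f(S)-K)$ contains $0$ and misses $C$. Let $Q$ be its recession cone, $L=Q\cap(-Q)$ and $M=\operatorname{cl}(K+L)$. Then

$$-M\subset Q,\qquad Q\cap M=L.\tag{5.8}$$

Hence $A$ misses $C+M$, and so it misses $E=t\operatorname{cl}(C+M)\subset M$.

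Both $A$ and $E$ are invariant under translation by $L$. By (5.8), their sections by $L^\perp$ have no common nonzero recession direction. Disjoint nonempty closed convex sets with this property are strongly separated (Rockafellar 1970, Corollary 11.4.1). We obtain $l\in L^\perp$ with
$$0\le\sigma_A(l)<\inf_El\le t\tau(l).$$
Dividing by $\tau(l)$ proves (5.7).

If $K=\mathbb R^p_+$, use instead $L=\operatorname{span}\{e_i:e_i\in Q\}$ and $M=K+L$. Again $-M\subset Q$. If $r\in Q\cap M$ had $r_i>0$ for some $e_i\notin L$, then $r_ie_i\in r-M\subset Q$, which is impossible. So (5.8) holds and the same proof applies.

Conversely, suppose that $y\in\operatorname{cl}(C+M)$ and $ty\notin C+M$. Since $y\in M$, the set $S=M-ty$ contains $0$. It defines a program in $\mathcal U$ with $0\in\mathrm{AE}(1)$. If $0\in\mathrm{AMin}(l,\delta)$ with $l\in\mathcal W$, then $l\ge0$ on $M$. Therefore $l(y)\ge1$ and $\delta\ge tl(y)\ge t$, so (5.7) fails.

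Part (ii). By part (i) and Lemma 5.2, the infimum is at most $\kappa(C)$.

Conversely, let $\Phi,c_s,c_n$ serve all programs in $\mathcal U$. Take $l\in\Phi$ and $c\in C$. The program defined by $[-c,0]$ belongs to $\mathcal U$ and has $0\notin\mathrm{AE}(1)$. For every $\delta>\max\{l(c),0\}$ we have $0\in\mathrm{AMin}(l,\delta)$, and so $c_s\delta>1$. It follows that $c_s\tau(l)\ge1$.

In any program, therefore,
$$\mathrm{AMin}(l,c_n\varepsilon)\subset\mathrm{AMin}(l/\tau(l),c_nc_s\varepsilon).$$
So (5.7) holds for every $t>c_nc_s$, and $\kappa(C)\le c_nc_s$. □

**Remark 5.9** If $C$ is polyhedral, or $C=H+K$ with $H$ compact, all the sets $C+M$ in (5.6) are closed. Theorem 5.8 and Lemma 5.2 then give, for programs in $\mathcal U$ and $\varepsilon>0$,

$$\mathrm{AE}(\varepsilon)=\bigcup_{l\in\mathcal W}\ \bigcup_{0\le\delta<\varepsilon}\mathrm{AMin}(l,\delta).$$

These two cases also follow from classical strong separation theorems. On $\mathcal U$ and at positive precisions, they yield complete representations for all three Pareto notions in Theorem 5.11 of Gutiérrez et al. (2006a), after replacing Helbig's set by its comparable closure. The weights are the vectors $l\in\mathbb R^p_+$ normalized as follows:

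- Németh: $\min_Hl=1$;
- Helbig, for any $h\in\mathbb R^p_+\setminus\{0\}$: $\min\{l_i/h_i:h_i>0\}=1$;
- Tanaka: $\min_il_i=1$.

In contrast with the alternative in Theorem 5.4, every finite loss of precision occurs on $\mathcal U$. The example is modelled on Duffin's duality gap.

**Example 5.10** For $k>1$, let

$$C=\{y\in\mathbb R^3_+:y_1\ge1+(k-1)e^{-\sqrt{y_2y_3}}\}.$$

This set is closed, convex and co-radiant, with $K=\mathbb R^3_+$. Since $ke_1+K\subset C\subset e_1+K$, condition (5.6) holds for $t=k$. For $M=K+\mathbb Re_3$, we have $e_1\in\operatorname{cl}(C+M)$, whereas $te_1\in C+M$ only if $t\ge k$. Hence $\kappa(C)=k$.

## 6 Conclusions

For closed convex co-radiant sets that omit the origin, nondegeneracy decides whether all closed convex programs have complete parametric representations at positive precisions. When they do, linear weights suffice and the error constants are essentially optimal. When they do not, real-valued nonlinear scalarizations cannot repair the failure.

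To cover nonclosed convex programs, or to include zero precision in linear representations, the stronger condition (I) is necessary and sufficient. For closed convex upper images in finite dimension, the optimal uniform loss of the weighting method is $\kappa(C)$. We have not determined the corresponding constant in infinite dimension.
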